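# A short convergence proof for an adaptive Monte Carlo trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bastin, Cirillo and Toint estimate mixed logit models with a trust-region method whose number of random draws may rise or fall at each iteration. Under standard trust-region assumptions, and when the estimated simulation error stays away from zero, they conclude that the full sample is eventually used and that the gradients tend to zero. Their proof relies on the general theory of trust-region methods. This paper gives a short proof that uses no external convergence theorem. The sample size is controlled through its smallest recurring value, and one monotone quantity replaces the classical passage from a lower limit of the gradient norms to a limit. Like the original proof, ours needs a condition on a safeguard in the algorithm. We make this condition explicit and show by an example that the conclusions can fail without it.

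**Keywords:** Trust-region methods; Variable sample size; Global convergence; Mixed logit

## 1 Introduction

The likelihood of a mixed logit model involves one integral per individual, and these integrals are usually replaced by averages over random draws. Large samples are costly, and bring little benefit far from a solution. Bastin, Cirillo and Toint [1] therefore generate $R_{\max}$ draws per individual in advance, and let a trust-region method choose the number $R_k$ used at iteration $k$. Their main result has two parts: $R_k=R_{\max}$ for all large $k$ (their Theorem 1), and the gradient of the full-sample objective tends to zero (their Theorem 2). It assumes bounded Hessians, a sufficient increase of the model, and an error estimate bounded away from zero.

The proof of the first part in [1] excludes stagnation below $R_{\max}$ with the help of Theorem 6.4.4 of Conn, Gould and Toint [4]. It then excludes oscillation by studying the limit of a lower bound on the sample size. Krejić and Krklec Jerinkić [6, 7] carry this sampling strategy and its two-stage analysis over to line searches. Bellavia, Krejić and Morini [2] and Mohr and Stein [8] also prove that the full sample is reached, but for different sampling rules.

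The second part is deduced from Theorem 6.4.6 of [4], which itself has two stages. One first shows, following Powell [11], that a subsequence of the gradients vanishes. One then extends this to the whole sequence by summing step lengths, either between two interlaced subsequences (Thomas [15]) or until the iterates leave a ball (Shultz, Schnabel and Byrd [14]; see Nocedal and Wright [9], Theorem 4.6). The recent treatment of Rieussec and Bastin [12] follows the same route. More direct proofs are known when the radius is tied to the gradient norm [5, 13], which is not the case here.

We simplify both parts. We first show that the sample size becomes constant, by examining only the smallest size that recurs. We next observe that the predicted increases have lower limit zero. Since a small predicted increase triggers the full sample, the first part follows without any criticality theorem, Cauchy condition or bound on the Hessian of the objective. For the second part, we show that

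$$
\|g_k\|^2+Cf_k \quad\text{is eventually nondecreasing,}
$$

where $f_k$ and $g_k$ are the objective value and gradient and $C$ is a constant. The gradient norms therefore have a limit, and the same observation on predicted increases shows that it is zero. No step lengths are summed.

Counting fixed gains of a bounded objective is the idea of [1], and singling out an extreme recurring size is a device we recall from the line of work in [6, 7]. The case distinction in Lemma 2 and the lower bound on the radius in Theorem 2 are classical [4, 11, 12]. Potentials combining the objective with the radius or the gradient are familiar in stochastic optimisation [3, 10]. We have not seen the one above, in which a fall of the gradient norm must be paid for by a gain in the objective.

One qualification is necessary. The proof in [1] takes for granted that, once the sample size is constant, accepted steps have been tested at that size. A safeguard of the algorithm can break this property in a degenerate situation. We state the property as condition (S) and show that it cannot be omitted. We make no other additional assumption.

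Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the proofs, including, for completeness, that of the second-order result of [1]. Section 5 discusses (S), and Section 6 concludes.

## 2 The simulated likelihood problem

Consider $I$ individuals, of whom the $i$-th chooses alternative $j_i$. The utilities $V_{ij}(\omega,\theta)$ depend on a random vector $\omega$ and on parameters $\theta\in\mathbb R^m$. Given draws $\omega_{i,1},\dots,\omega_{i,R_{\max}}$ for each individual, define

$$
L_i(\omega,\theta)=\frac{e^{V_{ij_i}(\omega,\theta)}}{\sum_j e^{V_{ij}(\omega,\theta)}},\qquad
P_i^R(\theta)=\frac1R\sum_{r=1}^R L_i(\omega_{i,r},\theta).
$$

The simulated log-likelihood with $R$ draws is

$$
SLL^R(\theta)=\frac1I\sum_{i=1}^I\ln P_i^R(\theta)\le 0. \tag{1}
$$

The sample average approximation (SAA) problem is to maximise $SLL^{R_{\max}}$. The simulation error is estimated by

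$$
\epsilon^R(\theta)=\frac{\alpha}{I}\left(\sum_{i=1}^I\frac{\sigma_i^R(\theta)^2}{R\,P_i^R(\theta)^2}\right)^{1/2},
$$

where $\alpha>0$ is a normal quantile and $\sigma_i^R(\theta)$ is the sample standard deviation of the terms averaged in $P_i^R(\theta)$. The draws are fixed throughout, so that our arguments are deterministic. Norms are Euclidean.

## 3 The algorithm

### 3.1 The trust-region iteration

At the iterate $\theta_k$, the model of $SLL^R$ is

$$
m_k^R(\theta_k+s)=SLL^R(\theta_k)+\langle\nabla SLL^R(\theta_k),s\rangle+\tfrac12\langle s,H_ks\rangle,
$$

with $H_k$ symmetric. The increase predicted for a step $s_k$ is $\Delta m_k^R=m_k^R(\theta_k+s_k)-m_k^R(\theta_k)$. We abbreviate

$$
g_k=\nabla SLL^{R_k}(\theta_k),\qquad \epsilon_k=\epsilon^{R_k}(\theta_k),\qquad \Delta m_k=\Delta m_k^{R_k}.
$$

A size $R$ is *degenerate* at $\theta$ if $R<R_{\max}$, $\nabla SLL^R(\theta)=0$ and $\epsilon^R(\theta)\ne0$. This subsection and the next restate Algorithms 1–4 of [1].

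**Algorithm 1: Trust-region method with dynamic accuracy**

**Step 0. Initialisation.** Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, $\gamma_3\in(0,1]$, $\nu_1,\chi_1\in(0,1)$ and $\psi_{\max}=10^{20}$. Choose $\theta_0$, a radius $\psi_0>0$ and sizes $R^0_{\min}\le R_0\le R_{\max}$, with $R_0$ not degenerate at $\theta_0$. Let $k=0$.

**Step 1. Termination.** Stop if $g_k=0$ and, in addition, $R_k=R_{\max}$ or $\epsilon_k=0$.

**Step 2. Trial step.** Choose $s_k$ with $\|s_k\|\le\psi_k$ and $\Delta m_k>0$. Obtain a candidate size $R^+$ from (3) below, and compute

$$
\rho_k=\frac{SLL^{R^+}(\theta_k+s_k)-SLL^{R_k}(\theta_k)}{\Delta m_k}. \tag{2}
$$

**Step 3. Revision.** If $\rho_k<\eta_1$ and $R^+\ne R_k$, do the following.

- Let $R^b=\lceil IR_k\epsilon_k^2/(2\alpha^2\Delta m_k)\rceil$. If $R^+<R^b<R_k$, replace $R^+$ by $R^b$ and evaluate (2) again.
- If $\rho_k$ is still below $\eta_1$, replace it by $[SLL^{R}(\theta_k+s_k)-SLL^{R}(\theta_k)]/\Delta m_k^{R}$, where $R=\max\{R_k,R^+\}$.

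**Step 4. Acceptance.** If $\rho_k\ge\eta_1$, the iteration is *successful*: let $\theta_{k+1}=\theta_k+s_k$ and $R_{k+1}=R^+$. Otherwise let $\theta_{k+1}=\theta_k$ and $R_{k+1}=\max\{R_k,R^+\}$.

**Step 5. Safeguard.** If $R_{k+1}$ is degenerate at $\theta_{k+1}$, raise it either to $R_{\max}$ or to an intermediate size for which the gradient at $\theta_{k+1}$ is nonzero.

**Step 6. Minimum size.** Determine $R^{k+1}_{\min}$ as in Section 3.2.

**Step 7. Radius.** Let $\psi_{k+1}=\gamma_1\psi_k$ if $\rho_k<\eta_1$, and $\psi_{k+1}=\gamma_2\psi_k$ if $\eta_1\le\rho_k<\eta_2$. If $\rho_k\ge\eta_2$, choose $\psi_{k+1}\ge\min\{\psi_{\max},\psi_k\}$. Return to Step 1 with $k+1$ in place of $k$.

The last case of Step 7 includes the choice $\min\{\psi_{\max},\max(2\|s_k\|,\psi_k)\}$ of [1], as well as the variant used there for second-order convergence.

### 3.2 The sample size rules

Define

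$$
R^s=\max\left\{R^k_{\min},\left\lceil \frac{R_k\epsilon_k^2}{(\Delta m_k)^2}\right\rceil\right\},\qquad
\tau_1=\frac{\Delta m_k}{\epsilon_k},\qquad
\tau_2=\frac{R_k}{\min\{R_{\max},R^s\}},
$$

with $\tau_1=\infty$ if $\epsilon_k=0$. The candidate size is

$$
R^+=\max\{R',R^k_{\min}\},\qquad
R'=\begin{cases}
\min\{\lceil\chi_1R_{\max}\rceil,R^s\}&\text{if }\tau_1\ge1,\\
\min\{\lceil\chi_1R_{\max}\rceil,\lceil\tau_1R^s\rceil\}&\text{if }\tau_2\le\tau_1<1,\\
\lceil\chi_1R_{\max}\rceil&\text{if }\nu_1\le\tau_1<\min\{1,\tau_2\},\\
R_{\max}&\text{if }\tau_1<\min\{\nu_1,\tau_2\}.
\end{cases} \tag{3}
$$

Call an index $j$ an *entry* into the size $r$ if $R_j=r$ and either $j=0$ or $R_{j-1}\neq r$. Let $t_j$ count the successful iterations among $0,\dots,j-1$. When $j=k+1$ is an entry into a size $r$ that has been used before, Step 6 takes the preceding entry $h$ into $r$ and tests whether

$$
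SLL^r(\theta_j)-SLL^r(\theta_h)\ge\gamma_3\nu_1(t_j-t_h)\,\epsilon_j. \tag{4}
$$

If the test fails, then $R^{k+1}_{\min}=\lceil(R_k+R_{k+1})/2\rceil$ when $R_k<R_{k+1}$, and $R^{k+1}_{\min}$ is chosen in $\{R_{k+1}+1,\dots,R_{\max}\}$ when $R_k>R_{k+1}$. In every other case $R^{k+1}_{\min}=R^k_{\min}$.

Besides (4), we use three immediate properties of these rules.

**P.1** We always have $R_{k+1}\ge R^k_{\min}$, and $R_{k+1}<R_k$ only at successful iterations.

**P.2** The minimum size changes only when (4) fails, and every failure gives $R^{k+1}_{\min}>\min\{R_k,R_{k+1}\}$.

**P.3** If $\Delta m_k<\epsilon_k\min\{\nu_1,1/R_{\max}\}$, then $R_{k+1}=R_{\max}$.

Indeed, Steps 3–5 never produce a size below the candidate (3), nor a size below $R_k$ after a rejection. This gives P.1, and also P.3 because $\tau_2\ge1/R_{\max}$. Property P.2 is read off the update of $R^k_{\min}$.

## 4 Convergence for the SAA problem

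### 4.1 The sample size

We keep the labels of [1] for the assumptions.

**A.4** Each $SLL^R$ is twice continuously differentiable.

**A.5** There is $\kappa_1>0$ such that $\|\nabla^2SLL^R(\theta)\|\le\kappa_1$ for all $\theta$ and all $R^0_{\min}\le R\le R_{\max}$.

**A.6** There is $\kappa_2>0$ such that $\|H_k\|\le\kappa_2$ for all $k$.

In [1], A.4 is imposed on the utilities, and yields our form for almost every set of draws. We also use two conditions on the run.

**(E)** There is $\kappa>0$ such that $\epsilon_k\ge\kappa$ for all large $k$. For a finite run, this refers to the last iterate.

**(S)** For all large $k$, if iteration $k$ is successful and $R_{k+1}=R_k$, then $R^+=R_k$ in Step 4.

Condition (E) is hypothesis (14) of [1]. Condition (S) is the equality of $R^+$ and $R_{k+1}$ that is used without comment in the proof of Theorem 1 of [1]. It can fail only if the safeguard exactly cancels a reduction of the sample size infinitely often.

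**Lemma 1**
*In an infinite run satisfying A.4 and (E), the sample size is eventually constant.*

*Proof.* Let $r$ be the smallest size used infinitely often. Choose $K$ such that $R_k\ge r$ and $\epsilon_k\ge\kappa$ for $k\ge K$. By P.2, a failure of (4) at an iteration $k\ge K$ would put the minimum size above $r$, and later failures would keep it above $r$. By P.1, the size $r$ would then be used only finitely often. Hence (4) never fails from iteration $K$ on.

Let $h<j$ be consecutive entries into $r$, with $j>K$. Iteration $j-1$ reduces the size, so it is successful by P.1. Thus $t_j-t_h\ge1$, and (4) gives

$$
SLL^r(\theta_j)\ge SLL^r(\theta_h)+\gamma_3\nu_1\kappa .
$$

By (1), there are only finitely many entries into $r$. As $r$ is used infinitely often, it is never left after the last of them. □

Let $r$ be this final size, and write $f=SLL^r$ and $f_k=f(\theta_k)$. Under (S), we have for all large $k$

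$$
\rho_k=\frac{f(\theta_k+s_k)-f(\theta_k)}{\Delta m_k}. \tag{5}
$$

To see this, note that $R^+\le R_{k+1}=r$. If $R^+=r$, then (5) is (2). If $R^+<r$, the iteration is unsuccessful by (S), so the second part of Step 3 has been executed with $R=r$.

**Lemma 2**
*In an infinite run satisfying A.4, A.6, (E) and (S), the sequence $f_k$ converges and $\liminf_k\Delta m_k=0$.*

*Proof.* By (5), $f_k$ is eventually nondecreasing, so it converges by (1). If there are infinitely many successful iterations, then $\eta_1\Delta m_k\le f_{k+1}-f_k\to0$ along them. Otherwise $g_k$ is eventually constant and $\psi_k\to0$, so that $\Delta m_k\le\|g_k\|\psi_k+\frac12\kappa_2\psi_k^2\to0$. □

**Theorem 1 (Sample size)**
*Assume A.4, A.6, (E) and (S). A finite run ends with the sample size $R_{\max}$, and an infinite run has $R_k=R_{\max}$ for all large $k$.*

*Proof.* The finite case follows from Step 1 and (E). In an infinite run, Lemma 2, (E) and P.3 give $R_{k+1}=R_{\max}$ infinitely often. The constant size of Lemma 1 is therefore $R_{\max}$. □

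Assumption A.5, which is part of the corresponding statement in [1], has not been needed.

### 4.2 First-order criticality

We now add the usual Cauchy condition on the step.

**A.7** There is $\kappa_3\in(0,1)$ such that, for all $k$,

$$
\Delta m_k\ge\kappa_3\|g_k\|\min\left\{\frac{\|g_k\|}{1+\|H_k\|},\psi_k\right\}.
$$

**Theorem 2 (First-order convergence)**
*Assume A.4–A.7, (E) and (S). A finite run ends at a first-order critical point of $SLL^{R_{\max}}$. An infinite run has $R_k=R_{\max}$ for all large $k$, and $\|g_k\|\to0$.*

*Proof.* By Theorem 1 and Step 1, only the limit remains to be proved. We consider $k$ so large that $R_k=R_{\max}$ and (5) holds. With $M=1+\kappa_1+\kappa_2$, Assumptions A.6 and A.7 give

$$
\Delta m_k\ge\frac{\kappa_3}{M}\,\|g_k\|\min\{\|g_k\|,M\psi_k\}. \tag{6}
$$

In one iteration the gradient norm cannot fall by more than $\|g_k\|$, nor, by A.5, by more than $M\psi_k$. At a successful iteration, (5) and (6) therefore yield

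$$
\begin{aligned}
\|g_k\|^2-\|g_{k+1}\|^2&\le2\|g_k\|\,(\|g_k\|-\|g_{k+1}\|)\\
&\le2\|g_k\|\min\{\|g_k\|,M\psi_k\}\le C\,(f_{k+1}-f_k),
\end{aligned} \tag{7}
$$

where $C=2M/(\eta_1\kappa_3)$. At an unsuccessful iteration, neither $g_k$ nor $f_k$ changes. Hence $\|g_k\|^2+Cf_k$ is nondecreasing. Since $f_k$ converges, $\|g_k\|$ has a limit in $[0,\infty]$.

Suppose that this limit is not zero, so that $\|g_k\|\ge a>0$ for all large $k$. Put $b=\min\{\psi_{\max},\,\kappa_3(1-\eta_2)a/M\}$. If $\psi_k\le b$, Taylor's formula, (5) and (6) give

$$
|\rho_k-1|\le\frac{M\psi_k^2}{\kappa_3a\psi_k}\le1-\eta_2,
$$

and so $\psi_{k+1}\ge\psi_k$. If $\psi_k>b$, then $\psi_{k+1}\ge\gamma_1b$. The radii thus stay away from zero. By (6), so do the $\Delta m_k$, which contradicts Lemma 2. □

### 4.3 Second-order criticality

The main result is now proved. In [1], a second-order complement is quoted from Theorem 6.6.8 of [4]. We include a proof so that no part of the analysis rests on a citation. It follows the classical argument [4, 14], and we claim no novelty for it.

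**A.8** There are $\gamma_5\ge\gamma_4>1$ such that $\gamma_4\psi_k\le\psi_{k+1}\le\gamma_5\psi_k$ whenever $\rho_k\ge\eta_2$ and $\psi_k\le\psi_{\max}$.

**A.9** If $g_k\to0$, then $\|\nabla^2SLL^{R_k}(\theta_k)-H_k\|\to0$.

**Theorem 3 (Second-order convergence)**
*Consider an infinite run satisfying A.4–A.9, (E) and (S), and let $\lambda_k$ be the largest eigenvalue of $H_k$. Suppose that, for some $\pi_1\in(0,\frac12)$ and all large $k$ with $\lambda_k>0$,*

$$
\Delta m_k\ge\pi_1\lambda_k\min\{\lambda_k^2,\psi_k^2\}.
$$

*Then, at every limit point of the iterates, $SLL^{R_{\max}}$ has zero gradient and a negative semidefinite Hessian.*

*Proof.* Let $\theta_*$ be a limit point. Theorem 2 gives $\nabla f(\theta_*)=0$. Suppose that $\nabla^2f(\theta_*)$ has an eigenvalue $2\lambda>0$. By continuity and A.9, there is $d\in(0,\min\{\lambda,\psi_{\max}\}]$ such that, for all large $k$,

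$$
\|H_k-\nabla^2f(\theta)\|\le(1-\eta_2)\pi_1\lambda
\quad\text{if }\|\theta_k-\theta_*\|\le2d\text{ and }\|\theta-\theta_*\|\le3d. \tag{8}
$$

Call iteration $k$ *near* if $\|\theta_k-\theta_*\|\le2d$. Taking $\theta=\theta_*$ in (8) shows that a late near iteration has $\lambda_k\ge\lambda$, and hence $\Delta m_k\ge\pi_1\lambda\min\{\lambda^2,\psi_k^2\}$. Put $b=d\min\{1/\gamma_5,\,1-1/\gamma_4\}$. For all large $k$ we obtain two facts.

- A near iteration with $\psi_k\le d$ has $\rho_k\ge\eta_2$, by (5), (8) and Taylor's formula.
- A successful near iteration has $\psi_k\le b$, because $\eta_1\Delta m_k\le f_{k+1}-f_k\to0$.

Choose a large $k$ with $\|\theta_k-\theta_*\|\le d$. Rejections keep the iterate and shrink the radius, so by the first fact we may take $k$ successful.

Suppose that iterations $k,\dots,j$ are near and successful. By the two facts and A.8, their radii are at most $b$ and grow by a factor of at least $\gamma_4$ at each step. Their sum is therefore at most $b/(1-1/\gamma_4)\le d$, so iteration $j+1$ is near. It is also successful, since $\psi_{j+1}\le\gamma_5b\le d$. By induction, the radii grow geometrically for ever while remaining at most $b$, which is impossible. □

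## 5 The role of the safeguard

Condition (S) holds whenever the safeguard acts only finitely often, and [1] reports that it never acted in the experiments. The implementation described there always raises a degenerate size to $R_{\max}$. For that choice, Theorem 1 holds without assuming (S). Indeed, Lemma 1 does not use (S), and a final size below $R_{\max}$ would mean that the safeguard is eventually inactive, which implies (S).

In general, however, the condition cannot be omitted. Take one individual, $\theta\in\mathbb R$ and $\omega$ uniform on $(0,3]$. Let

$$
L(\omega,\theta)=\frac25,\quad\frac35,\quad\frac{2+\cos\theta}{10}
\qquad\text{for }\omega\in(0,1],\ (1,2],\ (2,3]\text{ respectively.}
$$

This is the logit probability of the first of two alternatives with utilities $\ln(L/(1-L))$ and $0$. With probability $1/27$, the first three independent draws fall in the three intervals in this order. Then

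$$
SLL^2(\theta)=\ln\frac12,\qquad SLL^3(\theta)=\ln\frac{12+\cos\theta}{30}.
$$

Let $R_{\max}\ge3$, so that the size 2 is degenerate everywhere. Choose

$$
R^0_{\min}=2,\quad R_0=3,\quad \chi_1=\frac{2}{R_{\max}},\quad \nu_1=0.2,\quad\alpha=1.64,\quad\theta_0=\frac\pi2,\quad\psi_0=2\pi .
$$

We use the radius rule of [1] and the constant model Hessian $H_k=-1/(12\pi)$, which A.6 allows.

Suppose that $\theta_k=\pm\pi/2$, $R_k=3$, $R^k_{\min}=2$ and $\psi_k=2\pi$. Then $g_k=\mp1/12$, the model is maximised by $s_k=\mp\pi$, and $\Delta m_k=\pi/24$. Moreover $\epsilon_k=\alpha/(2\sqrt3)$, so $\tau_1>0.27>\nu_1$ and (3) gives $R^+=2$. Consequently

$$
\rho_k=\frac{\ln(1/2)-\ln(2/5)}{\pi/24}>1 .
$$

The step is accepted and the radius remains $2\pi$. Let the safeguard raise the size from 2 to 3. Then $R_{k+1}=R_k$, the minimum size is unchanged, and the same situation recurs at $\theta_{k+1}=-\theta_k$.

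All the functions $SLL^R$ are smooth and periodic, and A.4–A.7 and (E) hold. Yet $R_k=3$ and $|g_k|=1/12$ for every $k$. For $R_{\max}>3$, the conclusion of Theorem 1 fails. For $R_{\max}=3$, where the safeguard has no other choice, that of Theorem 2 fails. The first two theorems of [1] therefore need a proviso such as (S).

A small change to the algorithm removes this need. Whenever the safeguard acts, set both $R_{k+1}$ and $R^{k+1}_{\min}$ to $R_{\max}$ and skip Step 6. If it never acts, (S) holds. If it does, then $R^+=R_k=R_{\max}$ at all later iterations, so (S) and Lemma 1 are immediate and the remaining proofs apply unchanged.

## 6 Conclusion

Under the hypotheses of Bastin, Cirillo and Toint, with their tacit condition (S) made explicit, first-order convergence of the adaptive method follows from three facts. The smallest recurring sample size is entered only finitely often, the predicted increases have lower limit zero, and $\|g_k\|^2+Cf_k$ is eventually nondecreasing. Inequality (7), which gives the last fact, involves neither the sampling rules nor the radius update. It therefore also shortens the convergence proof of the basic trust-region method with a Lipschitz gradient, bounded model Hessians, a Cauchy condition and a positive acceptance threshold.
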